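# HOW FAR A REVERSIBLE REFLECTING LAW CAN SPEED UP INTEGRATION BY STOCHASTIC SEARCH

Claude

*Autonomous unpublished manuscript*

**1.** Borovkov [2], extending a planar search strategy of Lalley and Robbins [10], proposed to integrate over a convex domain $\Omega\subset R^m$ along the path of a particle flying from one boundary point to another. Under the cosine law of reflection the path fills $\Omega$ uniformly and its vertices fill $\partial\Omega$ uniformly. One run therefore estimates a volume integral and a surface integral together.

We ask what is gained if the cosine law is replaced by the best reversible law with these properties. The law may depend on the point and on the domain in any way, and its cost is the number of flights worth one independent uniform point. We show that the cost is at least of order $m^{1/2}$ in every isotropic domain. This order is attained in the cube if only volume integrals are required. If surface integrals are required too, the least cost in the cube has the larger order $m^{3/4}$. The cosine law costs at least of order $m^2$ there.

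Let $\Omega$ be a bounded convex domain, let $\xi$ be a uniform point of $\Omega$, and put $\bar f=Ef(\xi)$. By a *reversible law* we mean a stationary, ergodic, reversible Markov chain $P_0,P_1,\dots$ on $\partial\Omega$ with $P_1\ne P_0$ a.s. The cosine law is an example [3]. The particle $X(t)$ runs along the chords $[P_{i-1},P_i]$ with unit speed and reaches $P_n$ at time $T_n$. Put $\ell=|P_1-P_0|$ and $L=E\ell$. Consider the conditions

$$\text{(V)}\qquad E\int_{[P_0,P_1]}f=L\bar f\quad\text{for all integrable } f,$$

$$\text{(S)}\qquad P_0\text{ has the uniform distribution }\nu\text{ on }\partial\Omega .$$

By the ergodic theorem they express, respectively, the consistency of the two estimators of [2],

$$\frac1{T_n}\int_0^{T_n}f(X(t))\,dt\qquad\text{and}\qquad\frac1n\sum_{i=1}^n g(P_i).$$

Assume (V). Up to the factor $nL/T_n\to1$, the error of the first estimator is the average of the variables $Y_i=L^{-1}\int_{[P_{i-1},P_i]}(f-\bar f)$. Define its asymptotic variance and the *cost* of the law by

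$$\sigma^2(f)=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{i=1}^nY_i,\qquad \tau=\sup_f\frac{\sigma^2(f)}{\operatorname{Var}f(\xi)},$$

where $f$ ranges over the nonconstant functions in $L^2(\Omega)$. Let $\gamma$ be the spectral gap of the chain. Under (S), the corresponding cost for surface integrals is $2/\gamma-1$.

Below, $c$, $C$ and $m_0$ are positive absolute constants, and $c$, $C$ may change from line to line. A domain is *isotropic* if the covariance matrix of $\xi$ is a multiple of the identity.

**Theorem 1.** *Let $E\xi=0$, $M=E|\xi|^2$ and $\Lambda=(180\operatorname{Var}|\xi|^2)^{1/4}$. Every reversible law with property* (V) *satisfies*

$$(1)\qquad L\le\Lambda,\qquad \tau L\Lambda\ge4M-\tfrac23\Lambda^2 .$$

*In particular, $\tau\ge c\sqrt m-\frac23$ if $\Omega$ is isotropic. In the unit cube, $L\le m^{1/4}$ and $\tau\ge(\sqrt m-2)/3$.*

**Theorem 2.** *For $m\ge m_0$ the unit cube admits a reversible law with property* (V) *for which*

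$$L\ge cm^{1/4},\qquad \tau\le C\sqrt m .$$

**Theorem 3.** *Every reversible law in the unit cube with properties* (V) *and* (S) *satisfies*

$$L\le1,\qquad \tau\ge\tfrac13(m^{3/4}-2m^{1/4}),\qquad\gamma\le6m^{-3/4}.$$

*For $m\ge m_0$ there is such a law with $\tau\le Cm^{3/4}$ and $\gamma\ge cm^{-3/4}$.*

Theorem 2 has a geometric consequence. Lebesgue measure on the cube is exactly a mixture of length measures on full chords whose mean length has order $m^{1/4}$. Hence, for every integrable Borel function $f$ with $\bar f>0$, possibly changing sign, some full chord satisfies $\int_{\rm chord}f\ge cm^{1/4}\bar f$.

**Remark.** The quantitative work on this method known to us concerns fixed rules of motion. The cosine law is one of the shake-and-bake samplers of [1]. Dieker and Vempala [4] bounded its relaxation time by $Cm^2$ times the squared product of the diameter and a curvature bound, and showed on cylinders that this order is sharp. Kook and Vempala [9] give spectral gap bounds for hit-and-run and for its coordinate version, which goes back to Turchin [11]. The lower bounds above apply to all reversible laws at once.

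The closest geometric result is due to Elboim and Klartag [5]. They proved that a subset of the unit cube of volume at least $1/2$ meets some line in a set of length at least $cm^{1/4}$, and that the exponent is sharp. We take two ideas from that work: long random segments can have a distribution comparable to the uniform one, and a thin spherical shell obstructs longer ones. Here the distribution must be exactly uniform, the segments must end on the boundary, and they must join into a chain with the right spectral gap. Condition (S) brings a different obstruction, which produces the exponent $3/4$.

**2.** We first prove the lower bounds. Let $H=E(Y_1\mid P_0)$, and let $\mathcal P$ be the transition operator. The variable $Y_1$ is symmetric in $P_0,P_1$, so reversibility gives $EY_1Y_{k+1}=\langle H,\mathcal P^{k-1}H\rangle$ for $k\ge1$. By the spectral theorem (cf. [7]), $\sigma^2(f)$ exists in $[0,\infty]$ and

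$$(2)\qquad \sigma^2(f)=EY_1^2+2\langle H,(1-\mathcal P)^{-1}H\rangle=EY_1^2+4\sup_g\frac{(EY_1g(P_0))^2}{E(g(P_1)-g(P_0))^2}.$$

For later use put $\ell_*=\operatorname{ess\,sup}E(\ell\mid P_0)$. The Cauchy–Schwarz inequality and (V) give

$$EY_1^2\le\frac{\operatorname{diam}\Omega}{L}\operatorname{Var}f(\xi),\qquad EH^2\le\frac{\ell_*}{L}\operatorname{Var}f(\xi).$$

Since $EH=0$, it follows that

$$(3)\qquad \tau\le\frac{\operatorname{diam}\Omega}{L}+\frac{2\ell_*}{L\gamma}.$$

*Proof of Theorem 1.* Write $\tilde E(\cdot)=E(\ell\,\cdot)/L$ and $P_*=(P_0+P_1)/2$. Let $\theta$ be independent of the chord and uniform on $[-\frac12,\frac12]$. Condition (V) says that, under $\tilde E$, the point $P_*+\theta(P_1-P_0)$ is uniform in $\Omega$. Its squared norm is

$$|P_*|^2+2\theta\,P_*\cdot(P_1-P_0)+\theta^2\ell^2 .$$

The variables $\theta$ and $\theta^2$ are uncorrelated, and $\operatorname{Var}\theta^2=1/180$. Conditioning on the chord, we obtain

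$$\tilde E\ell^4\le\Lambda^4,\qquad M=\tilde E|P_*|^2+\tfrac1{12}\tilde E\ell^2 .$$

In particular,

$$(4)\qquad L\le\tilde E\ell\le\Lambda,\qquad E\ell^2=L\,\tilde E\ell\le L\Lambda .$$

Take $f(x)=g(x)=x_i$ in (2). Then $Y_1=\ell P_{*,i}/L$, and by symmetry $EY_1g(P_0)=\tilde EP_{*,i}^2$. Thus

$$2\tilde EP_{*,i}^2\le\big(\tau\,E\xi_i^2\;E(P_{1,i}-P_{0,i})^2\big)^{1/2}.$$

Summing over $i$ and applying the Cauchy–Schwarz inequality gives

$$(5)\qquad \tau E\ell^2\ge\frac4M\Big(M-\frac{\tilde E\ell^2}{12}\Big)^2\ge4M-\frac23\tilde E\ell^2 .$$

This proves (1), and hence $\tau\ge4M/\Lambda^2-\frac23$.

The thin-shell theorem of Klartag and Lehec [8] states that $\operatorname{Var}|\xi|^2\le Cm$ for every centred log-concave vector with identity covariance. Thus $M/\Lambda^2\ge c\sqrt m$ for isotropic domains. For the unit cube, $M=m/12$ and $\Lambda^4=m$. ∎

*Proof of the first part of Theorem 3.* Dawson's function

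$$F(y)=e^{-y^2}\int_0^ye^{t^2}dt$$

is odd and tends to zero at infinity. It therefore attains its maximum $F_*$ at some $y_*>0$.

Let $\varphi(x)=\exp(\lambda^2|x|^2)$ with $\lambda>0$. Parametrize a line by arc length $t$, measured from its point nearest to the origin. On this line $\varphi$ has the primitive $\lambda^{-1}F(\lambda t)\varphi$. Hence every segment satisfies

$$\int_{[a,b]}\varphi\le\lambda^{-1}F_*\,(\varphi(a)+\varphi(b)).$$

By (V) and (S),

$$(6)\qquad L\le\frac{2F_*}{\lambda}\,\frac{\nu(\varphi)}{\bar\varphi}.$$

In the cube $[-\frac12,\frac12]^m$,

$$\frac{\nu(\varphi)}{\bar\varphi}=\frac{e^{\lambda^2/4}}{\int_{-1/2}^{1/2}e^{\lambda^2t^2}dt}=\frac{\lambda}{2F(\lambda/2)}.$$

The choice $\lambda=2y_*$ gives $L\le1$, and the bound on $\tau$ follows from (1). Each coordinate has variance at least $1/12$ under $\nu$. Testing the gap on the coordinates and using (4) gives $\gamma\le6E\ell^2/m\le6m^{-3/4}$. ∎

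**3.** We turn to the constructions. In Sections 3–5, $\Omega$ is the cube $[0,1]^m$ and $m$ is large.

A *chord measure* is a finite measure $Q$ on unordered pairs $\{a,b\}$ of distinct boundary points. Its mass is denoted by $|Q|$. Its *covering density* $\rho_Q$, *end measure* $e_Q$ and *energy* $\mathcal E_Q$ are defined by

$$\int dQ\int_{[a,b]}f=\int_\Omega f\rho_Q,\qquad e_Q(g)=\int(g(a)+g(b))\,dQ,$$

$$\mathcal E_Q(g)=\int(g(a)-g(b))^2dQ .$$

All our chord measures have bounded covering densities. The *end density* is the density of $e_Q$ with respect to area.

Normalize $Q$ and orient each chord by a fair coin. This gives the distribution of $(P_0,P_1)$ for a reversible chain whose stationary distribution is proportional to $e_Q$. Condition (V) holds when $\rho_Q$ is constant, and then $L=\rho_Q/|Q|$. Moreover,

$$(7)\qquad \gamma=\inf_g\frac{\mathcal E_Q(g)}{\min_{a\in R}e_Q((g-a)^2)},$$

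and the chain is ergodic if $\gamma>0$.

We use two operations. First, let $Q$ be a chord measure in the cube of a subset of the coordinates, and let $w\ge0$ be a bounded function of the remaining coordinates $z$. Then $wQ$ is the chord measure in $\Omega$ obtained by keeping $z$ fixed along each chord and integrating against $w(z)\,dz$. Its covering and end densities are those of $Q$ multiplied by $w$. For $w=1$ we write $Q$ again. Second, $\langle Q\rangle$ is the average of $Q$ over all permutations of the $m$ coordinates.

There are two elementary chord measures.

- $U_j$ consists of the unit chords in the $j$th direction. Its covering density is $1$, and its end density is $1$ on two facets.
- $K_{jk}$ is one half of the invariant line measure $dp\,d\vartheta$, $0\le\vartheta<\pi$, in the square of coordinates $j,k$. This is the planar cosine law. By Crofton's formulae its covering density is $\pi/2$, and its end density is $1$ on four facets.

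The long chords are obtained as follows. Let $n\ge1$ and $0<h\le n^{-1/2}$. Take $A$ uniform in $[0,1]^n$. Independently for each coordinate, with probability $h$, replace it by a new uniform variable. Call the result $B$, and let $N$ be the number of replaced coordinates. The pair $(A,B)$ is exchangeable.

We use the chord of $[0,1]^{n+1}$ from $(A,0)$ to $(B,1)$ and call its last coordinate the *clock*. Its length satisfies $1\le\ell\le\sqrt{1+N}$. For $x\in[0,1]^n$ put

$$\Phi_x(y)=\sum_{i=1}^n(\mathbf 1\{x_i\le y\}-y),\qquad \Delta(x)=\sup_{0\le y\le1}|\Phi_x(y)|,\qquad Z(x)=\frac{\Delta(x)}{\sqrt n}.$$

Changing one coordinate changes $\Delta$ by at most $1$.

Fix $s\ge1$, an absolute constant to be chosen in Lemma 3. We weight the distribution of the random chord in two ways.

- For $h=n^{-1/2}$, the measure $\Gamma_n$ has the weight $\kappa=\mathbf 1\{Z(A)\le2s,\ Z(B)\le2s\}$.
- For $h\le\min(\frac12,n^{-1/2})$, the measure $W_{n,h}$ has the weight $e^{-36}\ell^{-1}\mathbf 1\{N\le4nh,\ h\Delta(A)\le5\}$.

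**Lemma 1.** (a) *The covering density of $\Gamma_n$ is at most $Ce^{8s}n^{1/4}$. Its end density is the same function $k_n(x)\le1$ on both clock facets.*

(b) *The covering density $r(x,t)$ of $W_{n,h}$ is at most $1$. It is at least $\delta=e^{-41}/2$ when $h\Delta(x)\le1$. The end density on each clock facet is at most $6(nh)^{-1/2}$.*

*Proof.* For $0<t<1$ let $A_t=(1-t)A+tB$. Its density is

$$p_t(x)=\prod_{i=1}^n\big(1+h(q_t(x_i)-1)\big),$$

where $q_t$ is the density of the corresponding convex combination of two independent uniform variables. The graph of $q_t$ is a trapezoid of height at most $2$, so its total variation is at most $4$. Integration by parts gives $|\sum_i(q_t(x_i)-1)|\le4\Delta(x)$. Consequently

$$(8)\qquad p_t\le e^{4h\Delta},\qquad\text{and}\qquad p_t\ge e^{-4h\Delta-1}\ \text{ if } h\le\tfrac12 .$$

The second bound uses $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, and $nh^2\le1$.

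Given $A_t=x$, the coordinates are replaced independently, with probabilities

$$\frac{hq_t(x_i)}{1-h+hq_t(x_i)}\le2h .$$

Also $|\Delta(A_t)-\Delta(A)|\le N$. A weight $w$ on the chord produces the covering density $p_t(x)E(w\ell\mid A_t=x)$ at the point $(x,t)$.

(a) If $\kappa=1$, then (8) gives $p_t(A_t)\le e^{8s+4hN}$. By the Cauchy–Schwarz inequality, the covering density is at most

$$e^{8s}E\big(e^{4hN}\sqrt{1+N}\mid A_t=x\big)\le e^{8s}\exp\big(nh(e^{8h}-1)\big)\sqrt{1+2nh}\le Ce^{8s}n^{1/4}.$$

Both end densities equal $E(\kappa\mid A=x)$, by exchangeability.

(b) When the weight is positive, $h\Delta(A_t)\le5+4nh^2\le9$. Thus $r\le1$ by (8).

Suppose that $h\Delta(x)\le1$. Then $p_t(x)\ge e^{-5}$. Given $A_t=x$, the event $N\le4nh$ has probability at least $1/2$ and implies $h\Delta(A)\le5$. Hence $r\ge\delta$.

Finally, given $A$, each coordinate independently moves by at least $1/4$ with probability at least $h/2$. Thus $16\ell^2$ stochastically dominates $1+N'$, where $N'$ is binomial with parameters $n$ and $h/2$. Since $E(1+N')^{-1}\le2/(nh)$, we get $E(\ell^{-1}\mid A)\le6(nh)^{-1/2}$. The same holds given $B$. ∎

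**4.** We next show that the truncated measures $\Gamma_n$, taken over all dyadic $n$, have enough energy. Several scales are used because a single $\Gamma_n$ does not move atypical points at all.

Norms below are $L^2$ norms on the cube. Write $u=\sum_Tu_T$ for the orthogonal Hoeffding decomposition: $u_T$ depends only on the coordinates in $T$ and has mean zero in each of them. Put

$$[u]^2=\sum_T|T|^{2/5}\|u_T\|^2 .$$

For a nonempty set $I$ of coordinates, let $Z_I(x)=Z(x_I)$.

**Lemma 2.** *If $d\ge1$ and $u_T=0$ whenever $|T|>d$, then*

$$(9)\qquad \int Z_Iu^2\le6\sqrt d\,\|u\|^2 .$$

*For every $u\in L^2(\Omega)$,*

$$(10)\qquad \int Z_I^{2/3}u^2\le C(\|u\|^2+[u]^2).$$

*Proof.* The first bound is a transportation-information inequality of the kind studied in [6]. We prove it directly. Let $n=|I|$. Symmetrization by random signs, followed by Doob's inequality for the simple random walk, gives $\int\Delta(x_I)\,dx\le4\sqrt n$.

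Let $E_i$ denote integration in the $i$th coordinate. Write $\Delta-\int\Delta=\sum_{i\in I}\eta_i$ as a sum of martingale differences, so that $|\eta_i|\le1$ and $E_i\eta_i=0$. Then

$$\int\eta_iu^2=\int\eta_i\big(u^2-(E_iu)^2\big)\le2\|u\|\,\|u-E_iu\| .$$

Since $\sum_i\|u-E_iu\|^2\le d\|u\|^2$, summation gives $\int Z_Iu^2\le(4+2\sqrt d)\|u\|^2$. This proves (9).

For general $u$, let $u^{(0)}$ be its part with $|T|\le1$, and let $u^{(k)}$, $k\ge1$, be its part with $2^{k-1}<|T|\le2^k$. By (9) and Hölder's inequality,

$$\|Z_I^{1/3}u^{(k)}\|\le C2^{k/6}\|u^{(k)}\|.$$

Sum over $k$ and apply the Cauchy–Schwarz inequality, using $1/6<1/5$. This proves (10). ∎

For $|I|=n$, apply the resampling with $h=n^{-1/2}$ to the coordinates in $I$. Let the other coordinates $z$ be independent and uniform. Put

$$D_I(u)=E\big[\kappa\,(u(A,z)-u(B,z))^2\big],$$

and let $D_n(u)$ be the average of $D_I(u)$ over all $I$ of size $n$. From now on, sums over $n$ run over $n=1,2,4,\dots$ with $n\le m/4$. Put $\beta_n=(n/m)^{1/10}$, so that $\sum_n\beta_n\le C$.

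**Lemma 3.** *If $s$ is a sufficiently large absolute constant, then for all $u\in L^2(\Omega)$*

$$[u]^2\le C\sqrt m\sum_n\beta_nD_n(u).$$

*Proof.* We begin with a standard cutoff argument in $[0,1]^n$. Let $v$ have mean zero there, and let $v_1=\sum_{|T|=1}v_T$. We claim that

$$(11)\qquad \|v_1\|^2\le2\sqrt n\,E\big[\kappa(v(A)-v(B))^2\big]+\frac{412}{s}\|v\|^2 .$$

Put $\chi=\min(1,(2-Z/s)_+)$. Given $A$, the function $\Phi_B-\Phi_A$ is a sum of independent terms $\mathbf 1\{B_i\le y\}-\mathbf 1\{A_i\le y\}$, and its mean is $-h\Phi_A$. After insertion of random signs, its supremum norm is at most the sum of the maximal absolute values of two simple random walks with $N$ steps. Symmetrization and Doob's inequality therefore give

$$E\big((\Delta(B)-\Delta(A))^2\mid A\big)^{1/2}\le h\Delta(A)+8\sqrt{nh}.$$

If $\sqrt n\le s$, then $\chi\equiv1$. Otherwise $h<1/s$, and on $\{\chi(A)>0\}$ the conditional $L^2$ norm of $\chi(B)-\chi(A)$ is at most $2h+8\sqrt h/s\le10\sqrt{h/s}$. In both cases

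$$E\big((\chi(A)-\chi(B))_+^2\mid A\big)\le100h/s .$$

If $\chi(A)\ge\chi(B)$, then

$$|\chi v(A)-\chi v(B)|\le\kappa|v(A)-v(B)|+(\chi(A)-\chi(B))|v(A)|,$$

and the other case is symmetric. The untruncated resampling operator multiplies the component indexed by $T$ by $(1-h)^{|T|}$, so its gap is $h$. Hence

$$\operatorname{Var}(\chi v)\le\frac1{2h}E(\chi v(A)-\chi v(B))^2\le\sqrt n\,E\big[\kappa(v(A)-v(B))^2\big]+\frac{200}s\|v\|^2 .$$

Since $(1-\chi)^2\le Z/s$, inequality (9) gives $\|(1-\chi)v_1\|^2\le6\|v_1\|^2/s$. Splitting $v=\chi v+(1-\chi)v$ in $\|v_1\|^2=\int vv_1$, we obtain

$$\|v_1\|\le\operatorname{Var}(\chi v)^{1/2}+\sqrt{6/s}\,\|v\|.$$

This proves (11).

Now apply (11) to $u$ as a function of $x_I$, after subtracting its mean in these coordinates. Integrate over the other coordinates and average over a uniform set $I_n$ of size $n$. The result is

$$(12)\qquad 2\sqrt n\,D_n(u)\ge\sum_T\Big(P(|T\cap I_n|=1)-\frac{412}sP(|T\cap I_n|\ge1)\Big)\|u_T\|^2 .$$

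Multiply by $(m/n)^{2/5}$ and sum over $n$. The left side becomes $2\sqrt m\sum_n\beta_nD_n(u)$.

Fix $T$ with $|T|=d\ge1$ and put $\lambda_n=nd/m$. The second probability in (12) is at most $\min(1,\lambda_n)$. Summing two geometric series gives

$$\sum_n(m/n)^{2/5}\min(1,\lambda_n)\le C_0d^{2/5},$$

where $C_0$ does not depend on $s$.

If $d\le m/4$, some admissible $n$ has $\frac18<\lambda_n\le\frac14$. For this $n$, the first two factorial moments give

$$P(|T\cap I_n|=1)\ge\lambda_n-\lambda_n^2\ge\tfrac1{10}.$$

If $d>m/4$, take $n=1$, for which this probability is $d/m>1/4$. In both cases $m/n\ge d$. The total coefficient of $\|u_T\|^2$ is thus at least $(\frac1{10}-412C_0/s)d^{2/5}$. Choose $s\ge8240\,C_0$. ∎

We fix this $s$ and pass to the boundary. For $g\in L^2(\nu)$ and $\varepsilon\in\{0,1\}$, let $g_{j\varepsilon}(x)$ be the value of $g$ at the point obtained from $x\in\Omega$ by setting $x_j=\varepsilon$. Put

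$$u=\frac1{2m}\sum_{j,\varepsilon}g_{j\varepsilon},\qquad R=\frac1{2m}\sum_{j,\varepsilon}\|g_{j\varepsilon}-u\|^2 .$$

Then $\nu(g)=\int u$ and $\nu(g^2)=\|u\|^2+R$. Place $\Gamma_n$ on the coordinates $1,\dots,n$, with clock $n+1$, and define

$$\Gamma=\sum_n\beta_n\Gamma_n,\qquad G=\langle K_{12}+\Gamma\rangle .$$

**Lemma 4.** *If $\nu(g)=0$, then*

$$(13)\qquad \|u\|^2+[u]^2+\sqrt m\,R\le C\sqrt m\,\mathcal E_G(g).$$

*Proof.* First consider $K_{12}$ in the unit square. Between opposite sides its density, in terms of the positions $y,y'$ of the ends, is

$$\tfrac12\big(1+(y-y')^2\big)^{-3/2}\ge\tfrac16 .$$

On each pair of opposite sides, the squared $L^2$ distance of a function from its mean over that pair is therefore at most $C$ times its energy. The chords joining adjacent sides have positive mass. Integrating the triangle inequality over them bounds the squared difference of the two means in the same way. So the energy controls the squared $L^2$ distance from a constant on the whole perimeter.

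Apply this with the other $m-2$ coordinates fixed, and integrate. Any two of the functions $g_{j0},g_{j1},g_{k0},g_{k1}$ are then at squared distance at most $C\mathcal E_{K_{jk}}(g)$. Averaging over $j\ne k$ gives

$$R\le C\mathcal E_{\langle K_{12}\rangle}(g).$$

For a copy of $\Gamma_n$ with clock $j$, replace $u(A,z)$ by $g_{j0}(A,z)$ and $u(B,z)$ by $g_{j1}(B,z)$ in the definition of $D_I(u)$. Both arguments are uniform and $\kappa\le1$. Averaging over permutations gives

$$D_n(u)\le3\mathcal E_{\langle\Gamma_n\rangle}(g)+6R .$$

Now use Lemma 3, and note that $\|u\|\le[u]$ when $\int u=0$. ∎

**5.** It remains to add chords to $G$ so that the required distributions become exactly uniform. Adding chords cannot decrease the energy. By (7), we only have to control the resulting end measure.

The measure $\Gamma$ involves only the first $\lfloor m/4\rfloor+1$ coordinates. Lemma 1 gives

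$$(14)\qquad \rho_\Gamma\le Cm^{1/4},\qquad 4\nu\le e_G\le C\nu .$$

Moreover, $E(\ell\mid A)\le(1+\sqrt n)^{1/2}$ before truncation, and likewise given $B$. Writing $\ell\Gamma$ for $\Gamma$ weighted by length, we get

$$(15)\qquad e_{\langle\ell\Gamma\rangle}\le Cm^{1/4}\nu .$$

*Proof of the second part of Theorem 3.* First make the end density constant on each facet by passing to

$$\Gamma^+=\sum_n\beta_n\big(\Gamma_n+(1-k_n)U_{n+1}\big).$$

Its covering density $\rho$ does not depend on the last two coordinates, which we call $j$ and $k$. Fix $b=Cm^{1/4}$ with $\rho\le b$.

The measures $K_{jk}$ and $U_j+U_k$ have the same end measure, while their covering densities differ by $\alpha=2-\pi/2$. Exchanging one for the other corrects the covering density and leaves the ends unchanged. Put

$$Q=\Big\langle K_{12}+\Gamma^++\alpha^{-1}\big(\rho K_{jk}+(b-\rho)(U_j+U_k)\big)\Big\rangle .$$

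Its covering density is

$$\frac\pi2+\rho+\frac{2b-\alpha\rho}{\alpha}=\frac\pi2+\frac{2b}\alpha ,$$

so (V) holds. Before averaging, the end density is constant on each pair of opposite facets. After averaging it is constant on the whole boundary, so (S) holds.

The mass $|Q|$ lies between $cm^{1/4}$ and $Cm^{1/4}$, and thus $L\ge c$. Since $Q\ge G$, inequality (13) gives, for $\nu(g)=0$,

$$e_Q(g^2)=2|Q|(\|u\|^2+R)\le Cm^{3/4}\mathcal E_Q(g).$$

Hence $\gamma\ge cm^{-3/4}$. All chords outside $\langle\Gamma\rangle$ have length at most $\sqrt2$. Together with (15) and $e_Q\ge cm^{1/4}\nu$, this gives $\ell_*\le C$. By (3), $\tau\le Cm^{3/4}$. ∎

*Proof of Theorem 2.* This time the added chords must themselves be long on average. We construct a chord measure $W$ with covering density exactly $1$, using only the last $\lfloor m/2\rfloor$ coordinates.

Put $J=\lceil m^{1/24}\rceil$. For $1\le j<J$ let

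$$n_j=\Big\lceil\frac m{4j^2}\Big\rceil,\qquad h_j=j^{-10}m^{-1/2},\qquad W_j=W_{n_j,h_j}.$$

Place $W_j$ on a set $I_j$ of $n_j$ coordinates, with a separate clock $c_j$. Let $W_J=U_{c_J}$. We take all these coordinates distinct. This is possible for large $m$, since their number is at most $\pi^2m/24+2J$.

Let $r_j$ be the covering density of $W_j$, so that $0\le r_j\le1$ and $r_J=1$. The function $w_j=\prod_{i<j}(1-r_i)$ does not depend on the coordinates of $W_j$. We may therefore define

$$W=\sum_{j=1}^Jw_jW_j .$$

Its covering density telescopes, as in repeated rejection sampling:

$$\rho_W=\sum_jw_jr_j=1-\prod_{j\le J}(1-r_j)=1 .$$

All chords of $W$ have length at most $Cm^{1/4}$. By Lemma 1(b) and the choice of $J$, the end density of $W_j$ is at most $12j^6m^{-1/4}$ for every $j\le J$. Thus

$$(16)\qquad e_W(g^2)\le12m^{-1/4}\sum_{j\le J}j^6\int w_j\big(g_{c_j0}^2+g_{c_j1}^2\big).$$

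Call an index $1\le i<J$ bad at $x$ if $h_i\Delta(x_{I_i})>1$. Otherwise $r_i\ge\delta$. Considering the last bad index before $j$, we find

$$w_j\le(1-\delta)^{j-1}+\sum_{i<j}(1-\delta)^{j-1-i}\mathbf 1\{i\text{ is bad}\}.$$

Since $h_i\sqrt{n_i}\le i^{-11}$, the indicator is at most $i^{-22/3}Z_{I_i}^{2/3}$. It follows that

$$\sum_jj^6w_j\le C\Big(1+\sum_{i<J}i^{-4/3}Z_{I_i}^{2/3}\Big).$$

In (16), use $g_{j\varepsilon}^2\le2u^2+2(g_{j\varepsilon}-u)^2$. Bound the terms containing $u^2$ by the last display and (10), and use $w_j\le1$ in the others. These bounds hold for every permuted copy of $W$. Averaging gives

$$(17)\qquad e_{\langle W\rangle}(g^2)\le Cm^{-1/4}\big(\|u\|^2+[u]^2+J^7R\big),$$

where $J^7\le C\sqrt m$. Taking $g=1$ shows that $|W|\le Cm^{-1/4}$.

Fix $b=Cm^{1/4}$ with $\rho_\Gamma\le b$. The measures $\Gamma$ and $W$ use disjoint sets of coordinates, so we can put

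$$Q=\big\langle K_{12}+\Gamma+(b-\rho_\Gamma)W\big\rangle .$$

Then $\rho_Q=b+\pi/2$ and $|Q|\le C$. Thus (V) holds with $L\ge cm^{1/4}$. The density of $e_Q$ with respect to $\nu$ is bounded above and below, so the two measures have the same square integrable functions. For $\nu(g)=0$, relations (13), (14) and (17) give

$$e_Q(g^2)\le e_G(g^2)+b\,e_{\langle W\rangle}(g^2)\le C\sqrt m\,\mathcal E_Q(g).$$

Hence $\gamma\ge cm^{-1/2}$. The chords outside $\langle\Gamma\rangle$ have length at most $Cm^{1/4}$. By (15) and $e_Q\ge4\nu$, we get $\ell_*\le Cm^{1/4}$. Now (3) yields $\tau\le C\sqrt m$. ∎

**6.** We close with a comparison with the cosine law. For this law, under $\tilde E$, the direction $v$ of the chord is uniform and independent of the uniform point $\xi$ on it [3]. The conditional variance of $\xi\cdot v$ given the chord is $\ell^2/12$, so $\tilde E\ell^2\le12M/m$. Also $E\ell^2\le(\tilde E\ell)^2$ by (4). Thus (5) gives $\tau\ge(m-2)/3$ in every convex domain.

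In the unit cube, given $v$, the point $\xi+tv$ lies in $\Omega$ with probability $\prod_i(1-t|v_i|)_+\le e^{-t\|v\|_1}$. By Hölder's inequality,

$$\tilde E\ell\le2E\|v\|_1^{-1}\le2E\|v\|_4^2\le2\sqrt{3/(m+2)} .$$

So the cosine law has $\tau\ge(m^2-4)/36$ in the cube.

The situation is different in the unit ball, the test domain of [2]. Here $M=m/(m+2)$ and $\operatorname{Var}|\xi|^2=4m/((m+2)^2(m+4))$. Theorem 1 gives

$$\tau\ge\sqrt{m(m+4)/45}-\tfrac23$$

for every reversible law with property (V). The cosine law has transition density proportional to $|x-y|^{3-m}$. By the classical Funk–Hecke formula, its eigenvalue on spherical harmonics of degree $k$ is

$$\prod_{i=0}^{k-1}\frac{m-3+2i}{m+1+2i}.$$

For $m\ge3$ this gives $\gamma=4/(m+1)$ and $\ell_*=L\ge E\ell^2/2=\gamma$. By (3), $\tau\le m+1$. In the ball, therefore, no reversible law improves the order of the cost.

The orders of $\tau$ as $m\to\infty$ are collected below.

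| Domain | Cosine law | Best reversible law with (V) and (S) | Best reversible law with (V) |
|---|---|---|---|
| ball | $m$ | $m$ | $m$ |
| cube | at least $m^2$ | $m^{3/4}$ | $m^{1/2}$ |
| any isotropic domain | at least $m$ | at least $m^{1/2}$ | at least $m^{1/2}$ |

The laws of Section 5 serve to show that the lower bounds are sharp. Their constants are very large, and we do not propose them for computation. We do not know whether some isotropic domain other than the cube admits a reversible law with both (V) and (S) whose cost has order smaller than $m^{3/4}$.
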